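# Escape Rates and the $L^2$ Convergence of Newton's Method for Unconstrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for a smooth continuous-time Bolza problem is studied for bounded starting errors that are small only in $L^2$. The minimizer is assumed nonsingular. Along it, the Hamiltonian is assumed strongly convex on a ball of control errors, and its finite-dimensional Newton map is assumed to send that ball into its interior. The relative error then tends to zero uniformly on an $L^2$ neighborhood if and only if these finite-dimensional iterations converge on the whole ball. In that case, convergence is R-quadratic. For scalar controls, suppose instead that the exceptional starting values form an expanding set, which the initial error crosses steeply. The method then converges in $L^2$, but only linearly, and its root convergence factor is exactly $\exp(-\kappa/2)$, where $\kappa$ is a rate of escape from that set. Every factor in $(0,1)$ occurs. In a strongly convex example, Armijo's rule accepts every unit step although convergence is linear, and the $N$-stage discretization needs on the order of $\log N$ iterations to reach a fixed maximum-norm tolerance.

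**Key Words.** Unconstrained optimal control, Newton's method, two-norm discrepancy, escape rate, mesh dependence.

## 1. Introduction

Let $P$, $l$, and $f$ be $C^\infty$ functions, with states in $\mathbb R^n$ and controls in $\mathbb R^m$, and consider the Bolza objective

$$J(u)=P(x(1))+\int_0^1 l(t,x(t),u(t))\,dt, \tag{1a}$$

$$dx/dt=f(t,x,u(t)),\qquad x(0)=x_0. \tag{1b}$$

Put $H=l+(\psi,f)$, let $\psi$ solve $d\psi/dt=-H_x$ with $\psi(1)=\nabla P(x(1))$, and write $z=(x,\psi)$. At a bounded control, the first two variations of $J$ are represented in the $L^2$ inner product by the function $\nabla J(u)=H_u(\cdot,z,u)$ and a bounded symmetric operator $\nabla^2J(u)$. Newton's method is

$$u_{k+1}=u_k+\eta_k,\qquad \nabla^2J(u_k)\eta_k=-\nabla J(u_k). \tag{2}$$

Throughout, $\|\cdot\|$ is the $L^2$ norm, and $\xi$ is a smooth nonsingular minimizer in the sense that, for some $c_0>0$ and all $v\in L^2$,

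$$\nabla J(\xi)=0,\qquad \langle v,\nabla^2J(\xi)v\rangle\ge c_0\|v\|^2. \tag{3}$$

Its state and adjoint are denoted by $z^*$, and the errors are $e_k=u_k-\xi$.

Dunn and Bertsekas (Ref. 1) compute the Newton increment by dynamic programming, at cost $O(N)$ for $N$ stages. They pose the continuous-time version in $L^2$ and justify it formally. The usual superlinear convergence theorem does not cover this setting, since $J$ is seldom twice Fréchet differentiable in $L^2$. This is the familiar two-norm discrepancy (Ref. 2).

There are two standard responses. One is to start close to $\xi$ in $L^\infty$, where quadratic convergence and mesh independence are known (Refs. 3 and 4); see also Ref. 5 for a recent analysis of local quadratic convergence. The other is to add a smoothing step to the method (Refs. 6 and 7). For gradient projection, an $L^2$ theory is given in Ref. 8. The question asked here is what the unmodified iteration (2) does when the starting error is small in $L^2$ but not uniformly small.

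The answer depends on Newton's method for the Hamiltonian at a frozen time. Define

$$h_t(v)=H(t,z^*(t),\xi(t)+v), \tag{4a}$$

$$F_t(v)=v-\nabla^2h_t(v)^{-1}\nabla h_t(v). \tag{4b}$$

**Assumption A.** There is a ball $\mathcal B=\{v\in\mathbb R^m:|v|\le R\}$ such that $\nabla^2h_t(v)$ is positive definite and $|F_t(v)|<R$ for all $t\in[0,1]$ and $v\in\mathcal B$.

For example, this holds for all large $R$ if $\nabla^2h_t$ is uniformly positive definite and has a limit at infinity, uniformly in $t$, because then $F_t(v)=o(|v|)$. Conditions (3) and A are in force throughout. Starting errors are taken from

$$\mathcal E(\rho)=\{e:[0,1]\to\mathcal B\ \text{measurable}:\ \|e\|\le\rho\}. \tag{5}$$

Section 2 shows that (2) is well defined and stable on such a set, and that it is a small perturbation of the pointwise iteration $v\mapsto F_t(v)$. Section 3 gives a necessary and sufficient condition for the relative error to tend to zero uniformly. Section 4 contains the main result. If $m=1$, the values not attracted to zero by $F_t$ form an expanding set, and a $C^1$ starting error crosses that set steeply, then $\|e_k\|^{1/k}$ has a limit in $(0,1)$, given by an escape rate. Section 5 shows by example that a line search need not detect this behavior.

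Cantor sets of exceptional starting values for the scalar Newton method go back to Barna; see Ref. 9. Escape rates, and the Markov and distortion arguments used to compute them, are classical (Refs. 10 and 11). What appears to be new is that an escape rate is the exact convergence rate of the function-space iteration, in which all times are coupled through the state and adjoint equations.

Below, $C$ and $c$ denote positive constants that may change from line to line. Pointwise statements hold almost everywhere, and everywhere when $e_0$ is continuous.

## 2. Newton's Map in an $L^2$ Neighborhood

Let $u=\xi+e$, with $e\in\mathcal E(\rho_0)$ and $\rho_0$ small. By Gronwall's inequality, $z=Z(u)$ exists on $[0,1]$ and $\|z-z^*\|_\infty\le C\|e\|$. The map $Z$ is smooth on an $L^\infty$ neighborhood of $u$, and $Z'(u)v=(y,\chi)$ solves

$$dy/dt=f_xy+f_uv,\qquad y(0)=0, \tag{6a}$$

$$-d\chi/dt=f_x^*\chi+H_{xx}y+H_{xu}v,\qquad \chi(1)=\nabla^2P\,y(1). \tag{6b}$$

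The second derivative solves the same triangular system, with forcing terms bilinear in $(Z'v,v)$ and $(Z'w,w)$. All coefficients are bounded, so

$$\|Z'(u)v\|_\infty\le C\|v\|_1,\qquad \|Z''(u)[v,w]\|_\infty\le C\|v\|\,\|w\|. \tag{7}$$

Now $\nabla^2J(u)=S_u+K_u$, where $S_u$ is multiplication by $H_{uu}$ and $K_uv=H_{uz}Z'(u)v$. Since $\mathcal E(\rho_0)$ is convex, (7) gives

$$\|K_uv\|_\infty\le C\|v\|_1,\qquad \|(K_u-K_\xi)v\|\le C\|e\|\,\|v\|. \tag{8}$$

The set $E=\{t:|e(t)|>\rho_0^{1/2}\}$ has measure at most $\rho_0$. Off $E$, we have $|S_u-S_\xi|\le C\rho_0^{1/2}$. By Assumption A, $S_u\ge cI$ everywhere. Write $v=v_1+v_2$, where $v_2$ is the restriction of $v$ to $E$. Then $\|v_2\|_1\le\rho_0^{1/2}\|v\|$, and (3) and (8) yield

$$\langle v,\nabla^2J(u)v\rangle\ge c_0\|v_1\|^2+c\|v_2\|^2-C\rho_0^{1/2}\|v\|^2. \tag{9}$$

Thus the Hessian is uniformly coercive for small $\rho_0$. The Newton increment $\eta$ exists, and $\|\eta\|\le C\|\nabla J(u)\|\le C\|e\|$.

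Put $e^+=e+\eta$ and $\zeta=Z'(u)\eta$. Newton's equation reads $H_{uu}\eta+H_{uz}\zeta+H_u=0$. Therefore

$$e^+(t)=\Phi(t,e(t),\sigma(t)),\qquad \sigma=(z-z^*,\zeta), \tag{10a}$$

$$\Phi(t,v,(w,\zeta))=v-H_{uu}^{-1}(H_u+H_{uz}\zeta), \tag{10b}$$

where the derivatives in (10b) are evaluated at $(t,z^*(t)+w,\xi(t)+v)$. The function $\Phi$ is smooth for $v\in\mathcal B$ and small $\sigma$, and $\Phi(t,v,0)=F_t(v)$. By (7), $\|\sigma\|_\infty\le C\|e\|$. Hence $e^+$ takes values in $\mathcal B$ when $\rho_0$ is small. In particular, $\eta$ is uniformly bounded, and the differential equations for $z$ and $\zeta$ give $\operatorname{Lip}\sigma\le C$.

A sharper estimate is available where $e(t)$ is small. We have

$$\nabla^2J(u)e^+=q,\qquad q=\nabla J(\xi)-\nabla J(u)+\nabla^2J(u)e.$$

Taylor's formula and (7) give $|q(t)|\le C(|e(t)|^2+\|e\|^2)$, so $\|q\|_1\le C\|e\|^2$. The function $w=e^+-S_u^{-1}q$ satisfies

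$$(S_u+K_u)w=-K_uS_u^{-1}q.$$

The right side is $O(\|e\|^2)$ in $L^\infty$. Coercivity gives $\|w\|\le C\|e\|^2$, and solving for $S_uw$ gives the same bound in $L^\infty$. Consequently,

$$|e^+(t)|\le C_0\big(|e(t)|^2+\|e\|^2\big). \tag{11}$$

Enlarge $C_0$ so that also $|F_t(v)|\le C_0|v|^2$ on $\mathcal B$. Fix $r\in(0,R)$ with $C_0r\le1/4$, and define

$$E_k=\{t:|e_k(t)|>r\},\qquad \mu_k=\operatorname{meas}E_k\le\|e_k\|^2/r^2. \tag{12}$$

As long as $\|e_k\|\le\min(r,\rho_0)$, inequality (11) gives

$$|e_{k+1}(t)|\le\tfrac14|e_k(t)|+\tfrac14\|e_k\|\le r/2,\qquad t\notin E_k, \tag{13a}$$

$$\|e_{k+1}\|\le\tfrac12\|e_k\|+R\mu_k^{1/2}. \tag{13b}$$

By induction, if $\|e_0\|$ is small, the sets $E_k$ decrease and $\|e_k\|\le(2R/r)\|e_0\|$ for all $k$.

Suppose now that $\mu_k=O(\theta^{2k})$, with $0<\theta<1$. Then $\|e_k\|\to0$ by (13b). Choose $r'\in(0,r)$ with $2C_0r'<\theta$. By (13a), there is a fixed $j$ such that $|e_{k+j}|\le r'$ off $E_k$ for all large $k$. For large $k$, (11) therefore gives

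$$\|e_{k+j+1}\|\le2C_0r'\|e_{k+j}\|+R\mu_k^{1/2}.$$

Hence $\|e_k\|=O(\theta^k)$. We have proved the following.

**Theorem 2.1.** Assume (3) and A. There is a $\rho>0$ such that, for every $e_0\in\mathcal E(\rho)$, all Newton iterates exist, their errors take values in $\mathcal B$, and $\|e_k\|\le(2R/r)\|e_0\|$. Moreover:

(i) $e_{k+1}(t)=\Phi(t,e_k(t),\sigma_k(t))$, with $\|\sigma_k\|_\infty\le C\|e_k\|$ and $\operatorname{Lip}\sigma_k\le C$.

(ii) Estimates (11) and (13) hold at every step. If some $\mu_k$ vanishes, then $e_k\to0$ quadratically in $L^\infty$.

(iii) For $0<\theta<1$, $\|e_k\|=O(\theta^k)$ if and only if $\mu_k=O(\theta^{2k})$.

**Note 2.1.** The exceptional set of the frozen iterations is

$$\Lambda=\{(t,v)\in[0,1]\times\mathcal B:\ F_t^k(v)\not\to0\}, \tag{14}$$

with sections $\Lambda_t$. Its complement is the increasing union of the relatively open sets $\{|F_t^k(v)|<r\}$, so $\Lambda$ is compact. Compactness and the continuity of $\Phi$ also give a *capture property*. For every compact $Q\subset[0,1]\times\mathcal B$ disjoint from $\Lambda$, there is an $n_0$ such that $n_0$ steps of

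$$v_{i+1}=\Phi(t,v_i,\sigma_i) \tag{15}$$

lead from any $(t,v_0)\in Q$ to $|v_{n_0}|<r$, provided that all $|\sigma_i|$ lie below a positive bound depending only on $Q$.

## 3. Conditions for Rapid Convergence

Suppose first that $\Lambda$ is empty. By the capture property, there are $k_0$ and $\rho$ such that $\|e_{k_0}\|_\infty\le r$ for all $e_0\in\mathcal E(\rho)$. Inequality (11) then gives

$$2C_0\|e_{k_0+j}\|_\infty\le2^{-2^j},\qquad \|e_{k+1}\|\le2C_0\|e_k\|_\infty\|e_k\|.$$

It follows that

$$\|e_{k_0+j}\|\le C\,2^{-2^j}\|e_0\|,\qquad j\ge0,\quad e_0\in\mathcal E(\rho). \tag{16}$$

Conversely, suppose only that there are numbers $\epsilon_k\to0$ with

$$\|e_k\|\le\epsilon_k\|e_0\|,\qquad e_0\in\mathcal E(\rho). \tag{17}$$

Fix $\tau\in[0,1]$ and $v\in\mathcal B$. Let $e_0$ equal $v$ on a short interval containing $\tau$, and zero elsewhere. For fixed $k$, Theorem 2.1(i) shows that $e_k$ approaches $F_\tau^k(v)$ uniformly on that interval as its length tends to zero. Thus $|F_\tau^k(v)|\le\epsilon_k|v|$, and $\Lambda$ is empty.

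When $m=1$, there is a direct test. Call $\alpha<0<\beta$ in $\mathcal B$ an *overshooting pair* at time $t$ if

$$F_t(\alpha)\ge\beta,\qquad F_t(\beta)\le\alpha. \tag{18}$$

For such a pair, $F_t^k([\alpha,\beta])\supset[\alpha,\beta]$ for all $k$. This is impossible if $\Lambda$ is empty, since $F_t^k\to0$ uniformly in that case.

For the converse, Coppel's theorem (Ref. 12) states that every orbit of a continuous self-map of a compact interval converges to a fixed point, unless the map has a cycle of period two. Since $h_t'$ is strictly increasing, the only fixed point of $F_t$ is zero. The two points of a cycle lie on opposite sides of zero, so they form an overshooting pair. These arguments establish the following criterion.

**Theorem 3.1.** Under (3) and A, the following are equivalent:

(a) $F_t^k(v)\to0$ for all $t\in[0,1]$ and $v\in\mathcal B$;

(b) the R-quadratic estimate (16) holds for some $\rho>0$, $k_0$, and $C$;

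(c) estimate (17) holds for some $\rho>0$ and some $\epsilon_k\to0$.

If $m=1$, they hold if and only if there is no overshooting pair at any time.

We next examine two ways in which (a) can fail. Suppose that $F_\tau$ has a nonzero periodic orbit whose multipliers have modulus less than one. The orbit has an open neighborhood $W$ with $0\notin\overline W$ and $F_\tau(\overline W)\subset W$. The maps (15) also preserve $W$, for small $\sigma_i$ and for $t$ in an interval $U$ about $\tau$. Hence, for small $\rho$, the norms $\|e_k\|$ stay away from zero whenever

$$\operatorname{meas}\{t\in U:e_0(t)\in W\}>0.$$

This condition is relatively open in $\mathcal E(\rho)$, because its negation passes to almost-everywhere limits. It is also dense: scale $e_0$ down slightly and alter it on a short interval.

Suppose instead that $m=1$ and that (18) holds strictly at time $\tau$. For $t$ in an interval $U$ about $\tau$ and small $\sigma$,

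$$\Phi(t,\alpha,\sigma)>\beta,\qquad \Phi(t,\beta,\sigma)<\alpha. \tag{19}$$

If a continuous $e_k$ takes both values $\alpha$ and $\beta$ on $U$, then so does $e_{k+1}$, by the intermediate value theorem. Theorem 2.1(i) gives $\operatorname{Lip}e_{k+1}\le C(1+\operatorname{Lip}e_k)$. For Lipschitz $e_0$, we thus have $\operatorname{Lip}e_k=O(L^k)$ for a fixed $L>1$. Therefore $|e_k|\ge\beta/2$ on an interval of length at least $cL^{-k}$. This proves the next theorem.

**Theorem 3.2.** Assume (3) and A, and let $\rho$ be sufficiently small.

(i) If some $F_\tau$ has a nonzero cycle with all multipliers of modulus less than one, then $\|e_k\|\not\to0$ on a relatively open dense subset of $\mathcal E(\rho)$.

(ii) If $m=1$ and (18) holds strictly at time $\tau$, there are an interval $U$ about $\tau$ and an $L>1$ with the following property. For every Lipschitz $e_0\in\mathcal E(\rho)$ taking the values $\alpha$ and $\beta$ on $U$, there is a $c>0$ such that

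$$\|e_k\|_\infty\ge\beta,\qquad \|e_k\|^2\ge cL^{-k},\qquad k\ge0. \tag{20}$$

**Note 3.1.** If the eigenvalues of $\nabla^2h_t$ on $\mathcal B$ lie in $[c_1,c_2]$, then $|F_t(v)|\le(c_2/c_1-1)|v|$. Thus $c_2<2c_1$ implies both Assumption A and condition (a).

## 4. Linear Convergence and Escape Rates

Let $m=1$. Estimate (20) excludes superlinear convergence but leaves open whether the iterates converge at all. Call a time $\tau$ *expanding* if $\Lambda_\tau\subset\operatorname{int}\mathcal B$ and, for some $\nu\ge1$,

$$|(F_\tau^\nu)'(v)|>2,\qquad v\in\Lambda_\tau. \tag{21}$$

At such a time, the *escape rate* at $v\in\Lambda_\tau$ is

$$\kappa(\tau,v)=-\lim_{k\to\infty}\frac1k\log\operatorname{meas}\{w:|w-v|<\epsilon,\ |F_\tau^k(w)|>r\}. \tag{22}$$

We first show that this limit exists, lies in $(0,\infty)$, and is the same for all small $\epsilon>0$. The construction is then applied to the Newton iterates.

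**4.1. Cylinders.** Fix an expanding time $\tau$. The compact sets $V_j=\{v\in\mathcal B:|F_\tau^j(v)|\ge r\}$ decrease to $\Lambda_\tau$. Choose $j\ge1$ so large that $V_j\subset\operatorname{int}\mathcal B$ and (21) holds on $V_j$.

Since $\Lambda_\tau\subset\operatorname{int}V_j$, only finitely many components of $V_j$ meet $\Lambda_\tau$. Denote them by $I_a$. They are disjoint compact intervals in $\{|v|>r\}$, and $F_\tau'$ does not vanish on them.

At an endpoint of $I_a$, we have $|F_\tau^j|=r$. The endpoints of $F_\tau(I_a)$ therefore lie outside $V_j$. Hence each $I_b$ is either disjoint from $F_\tau(I_a)$ or contained in its interior. Write $a\to b$ in the second case. Every $a$ has a successor, since $I_a$ meets $\Lambda_\tau$.

By continuity and the capture property, there are a compact interval $U$, which is a neighborhood of $\tau$ in $[0,1]$, and a number $s_0>0$ such that the following hold for (15) whenever $t\in U$ and all $|\sigma_i|\le s_0$.

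- **(M1)** Each map has derivative bounded away from zero on each $I_a$, with the same covering and disjointness relations as $F_\tau$.
- **(M2)** Along $k$ consecutive steps in $\bigcup I_a$, the derivative has modulus at least $c\lambda^k$, where $\lambda=2^{1/\nu}$.
- **(M3)** An orbit lying outside $\bigcup\operatorname{int}I_a$ at some step lies in $(-r,r)$ a fixed number $n_0$ of steps later.

In particular, all times in $U$ are expanding.

For a path $w=(a_0\to\cdots\to a_k)$, let the *cylinder* $D_w(t,\sigma)$ be the set of $v_0$ for which $v_i\in I_{a_i}$, $0\le i\le k$. It is an interval of length at most $C\lambda^{-k}$, mapped diffeomorphically onto $I_{a_k}$ in $k$ steps.

Let $v_i$ and $v_i'$ be two orbits following $w$, with parameters $(t,\sigma)$ and $(t',\sigma')$. Each inverse branch is Lipschitz in its parameters, and a composition of $i$ inverse branches has Lipschitz constant at most $C\lambda^{-i}$. Replacing the branches one at a time gives

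$$|v_i-v_i'|\le C\lambda^{i-k}|v_k-v_k'|+C\sum_{j=i}^{k-1}\lambda^{i-j}\big(|t-t'|+|\sigma_j-\sigma_j'|\big). \tag{23}$$

The function $\log|\Phi_v|$ is Lipschitz in all its arguments for $v\in I_a$. Summing (23), we find that the logarithms of the moduli of the two $k$-step derivatives differ by at most

$$C+Ck|t-t'|+C\sum_{j<k}|\sigma_j-\sigma_j'|.$$

For equal parameters, this is the usual bounded distortion property. Put $\ell_t(w)=|D_w(t,0)|$. The mean value theorem now yields

$$\left|\log\frac{|D_w(t,\sigma)|}{\ell_{t'}(w)}\right|\le C+Ck|t-t'|+C\sum_{j<k}|\sigma_j|, \tag{24a}$$

$$C^{-1}\le\frac{\ell_t(a_0,\ldots,a_{k+j})}{\ell_t(a_0,\ldots,a_k)\,\ell_t(a_k,\ldots,a_{k+j})}\le C. \tag{24b}$$

**4.2. Existence of the Escape Rate.** Fix $t\in U$, and let $Y_k(a)$ be the sum of $\ell_t(w)$ over all $k$-step paths starting at $a$. The one-step cylinders omit a set of positive length from each $I_b$. Bounded distortion therefore gives $Y_{k+1}(a)\le(1-c)Y_k(a)$. Since $F_t'$ is bounded, also $Y_k(a)\ge cC^{-k}$.

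If $b$ can be reached from $a$, then (24b) and monotonicity in $k$ give $Y_k(b)\le CY_k(a)$. A second use of (24b) gives $Y_{k+j}(a)\le CY_k(a)Y_j(a)$. By subadditivity, the limit

$$\kappa_a(t)=-\lim_{k\to\infty}k^{-1}\log Y_k(a)\in(0,\infty) \tag{25}$$

exists. It is Lipschitz in $t$, by (24a), and $a\to b$ implies $\kappa_a(t)\le\kappa_b(t)$.

By (M2) and (M3), the points $v\in\Lambda_t$ correspond one-to-one to the infinite paths $(a_0,a_1,\ldots)$. Along such a path, $\kappa_{a_i}(t)$ is nondecreasing and takes finitely many values. It is therefore constant from some index $n_1$ onward.

A sufficiently small interval about $v$ lies in the cylinder of $(a_0,\ldots,a_{n_1})$. It contains the cylinder of $(a_0,\ldots,a_{n_2})$ for some $n_2\ge n_1$. Furthermore, $\{|F_t^k|>r\}$ contains all $k$-step cylinders and is covered by the $(k-n_0)$-step cylinders. Equations (24b) and (25) show that (22) exists, with

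$$\kappa(t,v)=\lim_{i\to\infty}\kappa_{a_i}(t). \tag{26}$$

**4.3. Convergence of the Newton Iterates.** Let $\Delta\subset[0,1]$ be a compact interval of expanding times. For each $\tau\in\Delta$, shrink $U$ and $s_0$ so that

$$\sum_{w\text{ with }k\text{ steps}}\ \sup_{t\in U,\ |\sigma_i|\le s_0}|D_w(t,\sigma)|\le C\exp(-ck). \tag{27}$$

This is possible by (24a) with $t'=\tau$, because all $\kappa_a(\tau)$ are positive. Select finitely many of these intervals $U$ whose relative interiors cover $\Delta$.

For small $\rho$, the functions $\sigma_k(t)$ in Theorem 2.1 satisfy all the bounds $s_0$. Write $D_w(t)$ for the cylinders that they generate. Apply (23) with $v_k=v_k'$ an endpoint of $I_{a_k}$. Since $\operatorname{Lip}\sigma_j\le C$, the endpoints of $D_w(t)$ have a Lipschitz constant independent of $w$ and $e_0$. Denote a common such constant by $M/2$.

Given $\delta>0$, call a $C^1$ starting error *$\delta$-steep* if

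$$\operatorname{dist}\big((t,e_0(t)),\Lambda\big)\le\delta\quad\Longrightarrow\quad t\in\operatorname{int}\Delta\ \text{ and }\ |e_0'(t)|>M, \tag{28}$$

where the interior is taken in $\mathbb R$. Let $e_0\in\mathcal E(\rho)$ be $\delta$-steep. If $\rho$ is small enough, depending on $\delta$, the capture property removes from $E_k$, after a fixed number of steps, all times at which the distance in (28) is at least $\delta$.

The remaining times are covered by finitely many intervals $W$, each contained in a selected $U$, on which $|e_0'|>M$. On $W$, the difference between $e_0(t)$ and the left endpoint of $D_w(t)$ is monotone, with slope at least $M/2$ in modulus. Hence

$$\operatorname{meas}\{t\in W:e_0(t)\in D_w(t)\}\le(2/M)\sup_{t\in W}|D_w(t)|. \tag{29}$$

If $t\in E_k\cap W$, then $e_0(t)$ lies in a $(k-n_0)$-step cylinder, by (M3). Thus (27) and (29) imply that $\mu_k$ decays geometrically. By Theorem 2.1, so does $\|e_k\|$, and

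$$\sum_k\|\sigma_k\|_\infty<\infty. \tag{30}$$

**4.4. The Exact Rate.** Put $T=\bigcap_kE_k$. By (13a) and continuity, $\overline E_{k+1}\subset E_k$, so $T$ is compact. It has measure zero. Again by (13a), it is exactly the set of times at which $e_k(t)\not\to0$. If $T$ is empty, then some $E_k$ is empty and Theorem 2.1(ii) applies.

Let $t_0\in T$, and use a selected $U$ containing $t_0$ in its interior. By (M3), $e_i(t_0)\in\operatorname{int}I_{a_i}$ for an infinite path $(a_i)$. Let $v(t_0)\in\Lambda_{t_0}$ have the same path. Letting $k\to\infty$ in (23) and using (30), we obtain

$$e_i(t_0)-F_{t_0}^i(v(t_0))\to0. \tag{31}$$

Any other point of $\Lambda_{t_0}$ with this property eventually follows the same path, and so has the same escape rate. Write $\kappa_0=\kappa(t_0,v(t_0))$, and choose $n_1$ as in Section 4.2.

Take $W=[t_0-\epsilon,t_0+\epsilon]\subset U$ so short that, on $W$, $|e_0'|>M$ and $e_i(t)\in I_{a_i}$ for $i\le n_1$. For $k$-step paths and $t\in W$, (24a) and (30) give

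$$C^{-1}\exp(-C\epsilon k)\le|D_w(t)|/\ell_{t_0}(w)\le C\exp(C\epsilon k), \tag{32}$$

with $C$ independent of $t_0$ and $\epsilon$. Sum (29) over the $(k-n_0)$-step paths beginning with $(a_0,\ldots,a_{n_1})$. In view of (24b) and (25),

$$\limsup_{k\to\infty}k^{-1}\log\operatorname{meas}(E_k\cap W)\le-\kappa_0+C\epsilon. \tag{33}$$

For the reverse estimate, let $\gamma(t)$ be the unique point common to the cylinders $D_{(a_0,\ldots,a_k)}(t)$. It has Lipschitz constant at most $M/2$, and $\gamma(t_0)=e_0(t_0)$. At the two ends of $W$, the difference $e_0-\gamma$ therefore has opposite signs and modulus at least $M\epsilon/2$.

Choose $n_2\ge n_1$ so that all $n_2$-step cylinders are shorter than $M\epsilon/2$. If $w$ begins with $(a_0,\ldots,a_{n_2})$, then $e_0(t)$ passes from one side of $D_w(t)$ to the other as $t$ traverses $W$. Its difference from the left endpoint takes every value between zero and $\inf_W|D_w|$. Consequently,

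$$\operatorname{meas}\{t\in W:e_0(t)\in D_w(t)\}\ge\frac{\inf_{t\in W}|D_w(t)|}{\|e_0'\|_\infty+M/2}.$$

For distinct $k$-step paths, these sets of times are disjoint subsets of $E_k$. Summation, together with (32), (24b), and (25), gives

$$\liminf_{k\to\infty}k^{-1}\log\operatorname{meas}(E_k\cap W)\ge-\kappa_0-C\epsilon. \tag{34}$$

Estimate (34) holds for each $t_0\in T$ and all small $\epsilon$, and so bounds $\mu_k$ from below. For the upper bound, cover $T$ by the interiors of finitely many arbitrarily short intervals satisfying (33). By compactness, they cover $E_k$ for all large $k$. Hence

$$\lim_{k\to\infty}k^{-1}\log\mu_k=-\inf_{t\in T}\kappa(t,v(t)).$$

The infimum is positive, since $\mu_k$ decays geometrically. Inequality (12) and Theorem 2.1(iii) transfer this limit to $\|e_k\|^2$, which completes the proof of the main result.

**Theorem 4.1.** Assume (3) and A, let $m=1$, and let $\Delta$ be a compact interval of expanding times. There is an $M$ such that, for each $\delta>0$, the following holds for some $\rho>0$.

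If $e_0\in\mathcal E(\rho)$ is $C^1$ and satisfies (28), then Newton's method converges to $\xi$ in $L^2$. The set $T=\{t:e_k(t)\not\to0\}$ is compact and has measure zero, and each $t\in T$ has a point $v(t)\in\Lambda_t$ satisfying (31). If $T$ is empty, convergence is quadratic in $L^\infty$. Otherwise,

$$\lim_{k\to\infty}\|u_k-\xi\|^{1/k}=\exp(-\kappa/2),\qquad \kappa=\inf_{t\in T}\kappa(t,v(t))\in(0,\infty). \tag{35}$$

For an error concentrated near one time, the rate can be read from the frozen Hamiltonian. Let $\tau\in(0,1)$ be expanding. Let $\varphi:\mathbb R\to\mathcal B$ be a $C^1$ function with compact support and no critical value in $\Lambda_\tau$, and put

$$e_0(t)=\varphi\big((t-\tau)/\epsilon\big). \tag{36}$$

Then $\|e_0\|=O(\epsilon^{1/2})$, and $|\varphi'|$ is bounded below wherever $\varphi$ is near $\Lambda_\tau$. Take for $\Delta$ a short interval about $\tau$. Since $\Lambda$ is compact, (28) holds with a fixed $\delta$ for all small $\epsilon$.

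The curve $\gamma(t)$ belonging to an infinite path lies within $O(\epsilon^{1/2})$ of the corresponding point $v\in\Lambda_\tau$ when $t-\tau=O(\epsilon)$. This follows from (23), uniformly in the path. The endpoints of the range of $\varphi$ are critical values, so they have positive distance from $\Lambda_\tau$. For small $\epsilon$, the graph of $e_0$ therefore meets $\gamma$ exactly when $v$ is in the range of $\varphi$. Since each $\kappa_a(t)$ is continuous, we obtain the following.

**Corollary 4.1.** Assume (3) and A, with $m=1$, and let $\tau$ and $\varphi$ be as just described. Suppose that the range of $\varphi$ meets $\Lambda_\tau$. For all small $\epsilon$, Newton's method started from (36) converges in $L^2$ with a root convergence factor in $(0,1)$. As $\epsilon\to0$, this factor tends to

$$\exp\Big(-\tfrac12\min\{\kappa(\tau,v):v\in\Lambda_\tau\cap\varphi(\mathbb R)\}\Big). \tag{37}$$

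**Note 4.1.** At an expanding time, $\Lambda_\tau$ is a compact null set, by (27). The restriction on the critical values of $\varphi$ is therefore mild. If every index $a$ can be reached from every other, then $\kappa(\tau,v)$ does not depend on $v$. It is then the classical escape rate, the negative of the topological pressure of $-\log|F_\tau'|$ (Ref. 10). No exact rate is claimed here for $m\ge2$ or for nonexpanding times.

**Note 4.2.** The slow convergence disappears if the pointwise Newton step is replaced by a pointwise minimization. By (7) and (11),

$$z+\zeta-z^*=[Z(u)-Z(\xi)-Z'(u)e]+Z'(u)e^+$$

is $O(\|e\|^2)$ in $L^\infty$. By strong convexity, the minimizer of $H(t,z(t)+\zeta(t),\cdot)$ on $\xi(t)+\mathcal B$ lies within $C\|e\|^2$ of $\xi(t)$. This device is a form of the smoothing steps in Refs. 6 and 7, and is related to the strong variations of Ref. 13. Theorem 4.1 measures what is lost by omitting it.

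## 5. An Example

Fix $s>2$. Choose a $C^\infty$ function $\Theta:[0,\infty)\to[0,3)$, with compact support in $(0,3)$, such that

$$\Theta(v)=1+s(v-1)\quad\text{on a neighborhood of }[1,1+1/s], \tag{38a}$$

$$\Theta(v)=1+s(2-v)\quad\text{on a neighborhood of }[2-1/s,2]. \tag{38b}$$

Require also that $\Theta>2$ between these two intervals, that $\Theta(v)<v$ on $(0,1)$, that $\Theta<1$ on $(2,\infty)$, and that $\Theta(v)\le2v$ everywhere. Define an even function $g$ by $g(0)=0$ and

$$g'(v)=v\exp\Big(-\int_0^v\frac{\Theta(w)}{w(w+\Theta(w))}\,dw\Big),\qquad v\ge0. \tag{39}$$

Then $g'/g''=v+\Theta(v)$ for $v>0$. The function $g$ is $C^\infty$, and $g''$ lies between two positive constants. Its Newton map is $v\mapsto-\Theta(|v|)\operatorname{sgn}v$.

Consider any problem satisfying (3) for which $h_t=g$. One example, with $\xi=0$, is

$$J(u)=\int_0^1\big[\tfrac12x^2+g(u)\big]dt,\qquad dx/dt=\sin x+u,\quad x(0)=0. \tag{40}$$

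Assumption A holds with $R=3$. Let $\mathcal C\subset[1,2]$ be the Cantor set generated by the two branches (38). The distance to $\mathcal C$ is multiplied by $s$ at each step while it is small. A point of $[0,3]$ at a fixed positive distance from $\mathcal C$ is sent to zero in a bounded number of steps. Hence

$$\Theta^k(v)=0\quad\text{unless}\quad\operatorname{dist}(v,\mathcal C)\le Cs^{-k}. \tag{41}$$

Thus $\Lambda_t=\mathcal C\cup(-\mathcal C)$, and every time is expanding. The $k$th stage in the construction of $\mathcal C$ consists of $2^k$ intervals of length $s^{-k}$, on which $\Theta^k\ge1$. Together with (41), this gives $\kappa(t,v)=\log(s/2)$ throughout $\Lambda$. For the starting errors in Corollary 4.1, therefore,

$$\lim_{k\to\infty}\|u_k-\xi\|^{1/k}=\sqrt{2/s}. \tag{42}$$

To examine the effect of a line search, take $s=3$ and omit the state cost, so that $J(u)=\int_0^1g(u)\,dt$. The Newton step now acts pointwise. Let $\varphi\in C_c^\infty(\mathbb R)$ rise monotonically from $0$ to $5/2$ and fall monotonically back, with $|\varphi'|=1$ wherever $1/2\le\varphi\le9/4$. Start from (36). By (41),

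$$J(u_k)=\epsilon\big(2A_k+O(3^{-k})\big),\qquad A_k=\int_1^2g(\Theta^k(v))\,dv.$$

Change variables on the outer thirds of $[1,2]$, and use (41) on the middle third. This gives

$$0\le A_{k+1}-\tfrac23A_k\le C3^{-k}.$$

Hence $(3/2)^kA_k$ has a finite positive limit, and

$$J(u_{k+1})/J(u_k)\to2/3. \tag{43}$$

By (39), $g'(v)/v$ is nonincreasing on $(0,\infty)$, so $vg'(v)\le2g(v)$. Since $\Theta(v)\le2v$, it follows that $-\langle\nabla J(u_k),\eta_k\rangle\le6J(u_k)$. Fix an Armijo constant $\omega\in(0,1/18)$. For all $k$ beyond an index $k_0$ independent of $\epsilon$,

$$J(u_k)-J(u_{k+1})+\omega\langle\nabla J(u_k),\eta_k\rangle\ge c\,\epsilon\,(2/3)^k>0. \tag{44}$$

Armijo backtracking from the unit step therefore accepts every unit step when started at $u_{k_0}$. This control is smooth and has norm $O(\epsilon^{1/2})$.

Finally, fix $\epsilon$, sample $u_{k_0}$ on a uniform mesh, and apply the same damped method to $J_N(u)=N^{-1}\sum_ig(u_i)$. Both $u_k$ and the integrand on the left of (44) have Lipschitz constants $O(L^k)$ for some $L>1$. For large $N$ and a sufficiently small $c>0$, the Riemann sum corresponding to (44) is thus positive for $k_0\le k\le c\log N$. During these steps, the discrete iterates are the samples of $u_k$. Since $|u_k|$ attains the value $1$, their maximum norm is at least $1/2$.

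On the other hand, the bounds on $g''$ ensure that each damped step reduces $J_N$ by a factor independent of $N$. Since $\max_i|u_i|^2\le CNJ_N(u)$, any fixed maximum-norm tolerance is reached in $O(\log N)$ steps. The conclusions of this section are as follows.

**Theorem 5.1.** Every number in $(0,1)$ occurs as the factor (35) for a problem of the form (40). Moreover, let $g$ be given by (39) with $s=3$, let $J(u)=\int_0^1g(u)\,dt$, and let $0<\omega<1/18$. Every $L^2$ neighborhood of the minimizer contains a $C^\infty$ starting control for which:

(i) Newton's method with Armijo constant $\omega$ accepts the unit step at every iteration, and the ratio of successive objective values tends to $2/3$;

(ii) for all large $N$, the same method on $N$ stages needs between $c\log N$ and $C\log N$ iterations to bring the maximum error below $1/2$.

**Note 5.1.** Some condition such as (28) is needed in Theorem 4.1. For $J(u)=\int_0^1g(u)\,dt$, the indicator function of any interval of positive length lies on a Newton cycle of period two. Such cycles occur in every $L^2$ neighborhood of the minimizer.

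**Note 5.2.** The algorithm of Ref. 1 makes the cost of one Newton step proportional to $N$. Mesh independence (Ref. 4) bounds the number of steps when the start is uniformly close to $\xi$. Theorem 5.1(ii) shows that, for a maximum-norm tolerance, closeness in $L^2$ cannot replace this hypothesis, even for a smooth strongly convex objective and a smooth starting control.

## References

1. DUNN, J. C., and BERTSEKAS, D. P., *Efficient Dynamic Programming Implementations of Newton's Method for Unconstrained Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 63, pp. 23–38, 1989.
2. MAURER, H., *First and Second Order Sufficient Optimality Conditions in Mathematical Programming and Optimal Control*, Mathematical Programming Study, Vol. 14, pp. 163–177, 1981.
3. ALT, W., and MALANOWSKI, K., *The Lagrange–Newton Method for Nonlinear Optimal Control Problems*, Computational Optimization and Applications, Vol. 2, pp. 77–100, 1993.
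4. DONTCHEV, A. L., HAGER, W. W., and VELIOV, V. M., *Uniform Convergence and Mesh Independence of Newton's Method for Discretized Variational Problems*, SIAM Journal on Control and Optimization, Vol. 39, pp. 961–980, 2000.
5. FENG, Y., and ZHANG, H., *Convergence Analysis of Newton Methods for Nonlinear Optimal Control Problems*, arXiv:2609.30117, 2026.
6. KELLEY, C. T., and SACHS, E. W., *Multilevel Algorithms for Constrained Compact Fixed Point Problems*, SIAM Journal on Scientific Computing, Vol. 15, pp. 645–667, 1994.
7. ULBRICH, M., and ULBRICH, S., *Superlinear Convergence of Affine-Scaling Interior-Point Newton Methods for Infinite-Dimensional Nonlinear Problems with Pointwise Bounds*, SIAM Journal on Control and Optimization, Vol. 38, pp. 1938–1984, 2000.
8. DUNN, J. C., *On $L^2$ Sufficient Conditions and the Gradient Projection Method for Optimal Control Problems*, SIAM Journal on Control and Optimization, Vol. 34, pp. 1270–1290, 1996.
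9. SAARI, D. G., and URENKO, J. B., *Newton's Method, Circle Maps, and Chaotic Motion*, American Mathematical Monthly, Vol. 91, pp. 3–17, 1984.
10. BOWEN, R., and RUELLE, D., *The Ergodic Theory of Axiom A Flows*, Inventiones Mathematicae, Vol. 29, pp. 181–202, 1975.
11. KADANOFF, L. P., and TANG, C., *Escape from Strange Repellers*, Proceedings of the National Academy of Sciences of the USA, Vol. 81, pp. 1276–1279, 1984.
12. COPPEL, W. A., *The Solution of Equations by Iteration*, Proceedings of the Cambridge Philosophical Society, Vol. 51, pp. 41–43, 1955.
13. JACOBSON, D. H., and MAYNE, D. Q., *Differential Dynamic Programming*, American Elsevier, New York, New York, 1970.
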